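# Stalling MPLP: Worst-Case Convergence Rates of Dual Message Passing on Trees

Claude

*Autonomous unpublished manuscript*

## Abstract

MPLP replaces max-product by coordinate descent in a dual of the MAP linear program, so that its upper bound always converges. We study what this change costs on trees, where max-product is already exact. The results concern edge-based MPLP in exact arithmetic, with zero initial messages and potentials in $[0,1]$. We construct $n$-node trees of constant depth on which, for every fixed edge order, some model of polynomial size stalls the algorithm for $\exp(\Omega(n^{1/3}))$ sweeps. Throughout that time the bound is $\Omega(n)$ above the MAP value and the decoded assignment is $\Omega(n)$ below it. Such a failure requires high degree: on a tree of maximum degree $\Delta$, the gap between the bound and the MAP value after $t$ sweeps is $O(\Delta n/\log t)$. For every fixed order this rate is attained, up to $t=2^{\Omega(n)}$, with degree three and a constant number of labels.

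---

Max-product solves the MAP (maximum a posteriori) problem on a tree in a number of sweeps bounded by the diameter, but it may oscillate on graphs with cycles. Globerson and Jaakkola [4] proposed MPLP as a remedy. Its updates resemble those of max-product, and each one minimizes a dual of the linear programming (LP) relaxation over a block of variables.

The familiar weaknesses of this approach come from cycles: the relaxation may be loose, and a fixed point may fail to be dual optimal. Neither happens on a tree. One might therefore expect MPLP to find at least a rough approximation quickly on a shallow tree.

We show that it need not. On a family of trees that max-product solves in a constant number of sweeps, MPLP keeps a constant error per node for a stretched exponential number of sweeps. We also determine the worst-case rate on trees of bounded degree, where the error per node is of order $1/\log t$.

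The mechanism is that labels with low belief can copy, add and amplify the oscillations of labels with high belief, without disturbing them. The amplified signals lift labels that belong only to poor assignments to the top, one after another. The algorithm thus keeps seeing near agreement on every edge, although no assignment comes close to its bound.

## 1 The EMPLP Algorithm and Its Rate on Trees

Let $f(\boldsymbol x)=\sum_{ij\in E}\theta_{ij}(x_i,x_j)$ on a tree with $n$ nodes, and let $f^*=\max f$. Edge-based MPLP (EMPLP) updates the two messages on an edge simultaneously, by

$$\lambda_{ji}(x_i)\leftarrow-\tfrac12\lambda_i^{-j}(x_i)+\tfrac12\max_{x_j}\big[\lambda_j^{-i}(x_j)+\theta_{ij}(x_i,x_j)\big],\qquad \lambda_i^{-j}=\sum_{k\in N(i)\setminus j}\lambda_{ki}. \tag{1}$$

Messages start at zero. A *sweep* updates each edge once, and the order is *fixed* if all sweeps use the same one. The beliefs are $b_i=\sum_k\lambda_{ki}$. After sweep $t$, the bound is $D(t)=\sum_i\max b_i$, and $\hat{\boldsymbol x}(t)$ denotes any assignment that maximizes every belief. Throughout, $c$ and $C$ are positive absolute constants that may change from line to line.

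A *comb* of length $L$ consists of a path $v_1,\dots,v_L$, called the spine, and a tooth $v_ju_jw_j$ for each $j$. We call $\{v_j,u_j,w_j\}$ *column* $j$. The tree $H_{\Delta,L}$ consists of a *hub* joined to the node $v_1$ of each of $\Delta$ combs. It has $n=3L\Delta+1$ nodes and depth $L+2$.

**Proposition 1** *There are absolute constants $L$ and $c$ with the following property. For every sufficiently large odd $\Delta$ and every fixed order on $H_{\Delta,L}$, there is a model with $O(n^{5/3})$ labels per node, and rational potentials in $[0,1]$ of $\mathrm{poly}(n)$ bits, such that*

$$D(t)-f^*\ge cn\quad\text{and}\quad f^*-f(\hat{\boldsymbol x}(t))\ge cn\qquad\text{for all }1\le t\le\exp(cn^{1/3}).$$

**Proposition 2** *On a tree of maximum degree $\Delta$ with potentials in $[0,1]$, we have $D(t)-f^*\le C\Delta n/\log t$ for all $t\ge2$. This holds for any number of labels, and the order may change between sweeps.*

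**Proposition 3** *There are absolute constants $k$ and $c$ with the following property. For every sufficiently long comb, every fixed order and every $2\le t\le2^{cn}$, there is a model with at most $k$ labels per node and potentials in $[0,1]$ such that $D(t)-f^*\ge cn/\log t$.*

Thus, for small fixed $\varepsilon$, the worst-case number of sweeps needed to reach a gap of $\varepsilon n$ lies between $\exp(\Omega(\Delta^{1/3}))$ and $\exp(O(\Delta))$. For fixed $\Delta\ge3$ it is $\exp(\Theta(1/\varepsilon))$.

All three proofs use the *deficits* $d_i(x)=\max b_i-b_i(x)$ and the *slacks* $\sigma_{ij}(x,y)=\lambda_{ji}(x)+\lambda_{ij}(y)-\theta_{ij}(x,y)$. The update of $ij$ leaves $g=\theta_{ij}+\lambda_i^{-j}+\lambda_j^{-i}$ unchanged and sets $b_i(x)=\frac12\max_y g(x,y)$, and likewise for $b_j$. Hence $\sigma_{ij}=b_i+b_j-g$ has minimum zero once the edge has been updated. For $t\ge1$, the *loss* of an assignment is therefore a sum of nonnegative terms:

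$$D(t)-f(\boldsymbol x)=\sum_i d_i(x_i)+\sum_{ij\in E}\sigma_{ij}(x_i,x_j). \tag{2}$$

## 2 Prescribing the Messages

We choose the run of the algorithm first and derive the potentials from it. Fix an order $\prec$ and a horizon $T$. A *script* $x$ at a node assigns a real sequence $\lambda_x^e(t)$ to each incident edge $e$. Its *output*, *belief* and *input* on $e$ are

$$O_x^e(t)=\sum_{e'\prec e}\lambda_x^{e'}(t)+\sum_{e'\succ e}\lambda_x^{e'}(t-1),\qquad b_x^e=O_x^e+\lambda_x^e,\qquad I_x^e=O_x^e+2\lambda_x^e.$$

We omit $e$ when it is clear. If the scripts are the labels, Eq. 1 reads

$$I_x(t)=\max_y\,[\theta(x,y)+O_y(t)]. \tag{3}$$

For scripts at opposite ends of an edge, define

$$\theta(x,y)=\min_{1\le t\le T}\min\{I_x-O_y,\ I_y-O_x\}=\min_{1\le t\le T}\big(\lambda_x+\lambda_y-|b_x-b_y|\big). \tag{4}$$

We say that $y$ *supports* $x$ at time $t$ if $I_x(t)-O_y(t)=\theta(x,y)$. Since $I+O=2b$, we have the following test.

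**Support rule.** *Suppose that $b_x\le b_y$ at all times and that $t$ maximizes $O_y-I_x$. Then $y$ supports $x$ at time $t$. If also $b_x(t)=b_y(t)$, then $x$ supports $y$ at time $t$.*

Some nodes will be *frozen*, meaning that they have one label and no script. The others are *active* and carry finite, nonempty sets of scripts. Labels can always be duplicated if equal label counts are desired.

**Proposition 4** *Assume the following.*

- *On each edge between active nodes, every script is supported at every time $1\le t\le T$.*
- *On each edge to a frozen node, the inputs of the scripts differ from each other by constants.*
- *Over $0\le t\le T$, all beliefs lie in $[-B,B]$ and each message varies by at most $B$.*

*Then there are potentials of magnitude $O(B)$ for which the beliefs of EMPLP in the first $T$ sweeps are those of the scripts, up to label-independent terms. Between active nodes, $\sigma(x,y)\ge|b_x^e-b_y^e|$, with equality when one script supports the other. On an edge to a frozen node, $\sigma(x)=\max_{x'}b^e_{x'}-b^e_x$. Pairs that are not needed for support may in addition be given slack at least $B$.*

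To see this, note that adding constants with sum zero to the messages of a script changes neither its beliefs nor the support relation. We may thus assume $\lambda_x^e(0)=0$ except on the first edge at each node, whose initial message is never read. All messages are then $O(B)$. Use Eq. 4 between active nodes, $\theta(x)=I_x(1)$ on edges to frozen nodes, and zero elsewhere.

Eq. 3 now holds between active nodes, and it holds up to a label-independent term on edges to frozen nodes. By induction over the updates, the actual messages differ from the scripts by label-independent terms. Between active nodes, the actual and the scripted slacks both have minimum zero, so they coincide, and Eq. 4 gives the claim about them. On an edge to a frozen node, $\lambda_x-\theta(x)$ equals $-b_x$ up to a label-independent term. Finally, lowering $\theta$ by $B$ on unneeded pairs preserves Eq. 3. ∎

Dividing by $O(B)$ and adding constants puts the potentials in $[0,1]$. This divides all losses by the same factor.

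## 3 Amplification on a Comb

The leaves $w_j$ are always frozen, and all active spine nodes will have degree three.

A *ground* with flow $\varphi$ consists of one script at each $v_j$ and $u_j$ in a range of columns. At $v_j$, the message on the right edge is affine in $t$ with slope $\varphi$, and the message on the left edge has slope $-\varphi$. All other messages are constant. The beliefs are then constant in time, and we choose the constants so that they agree at both ends of each edge. Adjacent ground scripts support each other at all times.

By the definition of $b^e$, the ground's belief on the right edge of $v_j$ exceeds its belief on the left edge by $\varphi$, whatever the order. Its belief on the tooth equals one of these two.

The *depth* of a script, on a given edge at a given time, is the ground's belief minus its own. Bounds on depth refer to all edges and times unless stated otherwise. A script of nonnegative depth is *quiet* on an edge if its input differs from the ground's by a constant. It is then supported by the ground at the other end. Every script at $u_j$ will have constant input on $u_jw_j$, as Prop. 4 requires.

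Let $z=\exp(2\pi\mathrm i/P)$ for an integer period $P$. A *wave* is a ground script with a constant and a term $\mathrm{Re}(\alpha_ez^t)$ added to each message. The complex amplitudes of its outputs and inputs are $\hat O=K\alpha$ and $\hat I=(2+K)\alpha$. Here $K_{ee'}$ is $1$, $0$ or $z^{-1}$ according as $e'\prec e$, $e'=e$ or $e'\succ e$. At $z=1$ and at a node of degree $p$, the matrix $2+K$ is invertible and

$$\hat O_e=\frac2{p+1}\sum_{e'}\hat I_{e'}-\hat I_e. \tag{5}$$

The coefficients in Eq. 5 are $\pm\frac12$ for $p=3$, and the diagonal ones are $-\frac13$ for $p=2$. By continuity there is a $P_0$ such that, for all $P\ge P_0$ and all orders, the corresponding coefficients have modulus at least $0.49$ and $0.32$, and $\|(2+K)^{-1}\|\le C$. We assume $P\ge P_0$. The input amplitudes and the mean depth of a wave can then be chosen freely, and its depth varies by at most $C\max_e|\hat I_e|$.

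A *source of strength $h$* along $e$ is a set of $M=200P$ waves at one node whose output amplitudes on $e$ are $1.01h$ times the $M$-th roots of unity.

**Proposition 5** *Let $x$ be a script at the other end of $e$ whose belief on $e$ never exceeds that of any wave in the source. Let $J$ be $I_x$ minus the output of the source's ground. The source supports $x$ at all times in either of two cases:*

*(a) $J$ is a constant plus $\mathrm{Re}(\hat Jz^t)$, with $|\hat J|\le h$;*

*(b) $J$ is $P$-periodic, with second differences of magnitude at most $h/(10P^2)$.*

The proof is in App. A. A *station* of strength $h$ at column $j$ consists of three sources of strength $h$ at $v_j$, one along each edge.

By Prop. 5(a), a source of strength $h$ aimed at $v_j$ yields a station of strength $0.48h$ there. The new waves are quiet on the other edges and lie just below the source, which adds at most $Ch$ to the depth. In the same way, a station of strength $h$ yields a source of strength $0.3h$ at $u_j$, aimed back at $v_j$. Combining several inputs gives a gain.

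**Proposition 6** *Suppose that a station of strength $h$ at column $j$ has depth in $[0,a]$, and that the ground covers columns $j-52,\dots,j+52$. One can add $O(P)$ supported waves in these columns, with depth in $[a,a+Ch]$, that include stations at $j\pm1$ of any prescribed strength up to $2h$.*

Suppose there are stations at columns $i-1$ and $i+1$ of total strength $s$. A missing station counts as zero and is replaced by a quiet input. We add three layers of waves, each just below everything added before.

1. At $v_i$, align the phases of the contributions of the two spine inputs. Output amplitudes up to $0.49s$ are attainable with any phase, so we get a source of strength $0.48s$ aimed at $u_i$.
2. At $u_i$, use this to form a source of strength $0.15s$ aimed at $v_i$. This is possible since $0.32\cdot0.48\ge1.01\cdot0.15$.
3. At $v_i$, use all three inputs to form a station of strength $0.55s$. This is possible since $0.49\cdot1.15\ge1.01\cdot0.55$.

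Apply this step for 51 rounds, starting from the given station. The strength at $j\pm1$ becomes $0.55^{51}\binom{51}{25}h\ge1.1^{51}h/52>2h$. Smaller strengths are obtained by scaling the last inputs. ∎

We also need to reverse a steady drift exactly. A *ramp* is a ground script with an affine function of $t$ added to each message. Relative to the ground, its input and output slopes satisfy Eq. 5.

**Proposition 7** *There is an absolute constant $L_0$ with the following property. Let the ground cover columns $j,\dots,j+L_0$, and let $a\ge0$, $|s|\le2$ and $\kappa\in\{1,8\}$. Suppose that a script at the left neighbor of $v_j$ has depth at most $a$ on the edge to $v_j$, and that its output there equals the ground's input plus $st$ plus a constant. One can add $O(1)$ ramps in these columns, with depth in $[a,a+CT]$, including one at $v_j$ whose output on the left edge has relative slope $-\kappa s$. On every edge, each new ramp is supported or quiet.*

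The proof is in App. B.

## 4 Trees of Bounded Depth

We now prove Prop. 1. Take $L=L_0+120$ and freeze the last column of every comb. On the other columns, put a ground with flow $1$ whose belief on the hub edge is zero. On that edge its output $O_g$ has slope $1$, and its input is $I_g=-O_g$.

The hub labels will be far below the ground on half of the hub's edges, which makes them poor. On the other half, the combs drive them upward until they touch the ground for an instant.

### 4.1 Sources at all scales

Let $\eta=10^{-\Delta}$. At each $v_1$, place *seed* waves that are quiet inside the comb, have input amplitude at most $\eta$ on the hub edge, and have depth in $[\eta,C\eta]$. Choose them to form a station of strength $0.48\eta$.

Pass this station along the spine to column 60. Then apply Prop. 6 repeatedly between columns 60 and 61, doubling the strength each time. Pass every station obtained at column 60 back to column 1.

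The added depths form a geometric series. So there is an absolute constant $C_1$, independent of $P$, with the following property. For any $\Phi\ge1$ and every $\eta\le h\le\Phi/(400C_1)$, each comb has a source aimed at the hub with strength at least $h$ and depth at most $C_1h$. All waves have depth in $[0,\Phi/400]$, and there are $O(P\log(\Phi/\eta))$ per comb. So far, the seed waves and the quiet scripts at $v_1$ lack support on the hub edge.

### 4.2 A traveling profile

For a small absolute constant $\varepsilon$, set

$$Q=\frac{\Delta-1}2,\quad Z=\lfloor\varepsilon\Delta\rfloor,\quad P=\lceil\varepsilon\Delta^{2/3}\rceil,\quad\Phi=\lceil\exp(\varepsilon^{3/2}\Delta^{1/3})\rceil,\quad\gamma=\frac1{160000\,C_1P}.$$

Given a $P$-periodic function $F_0$, define periodic functions $F_r$ by

$$2F_r(t)=F_{r-1}(t)+F_r(t-1). \tag{6}$$

Then $F_r(t)=\mathbb E\,F_0(t-\xi_r)$, where $\xi_r$ is a sum of $r$ independent geometric variables of mean one. Explicitly, $\Pr(\xi_r=k)=\binom{r+k-1}k2^{-r-k}$.

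We choose $F_0$ with the following properties:

- It has mean 1, values in $[0,5]$, and first differences of magnitude at most $20/P$.
- $F_0(t)\le2^{-\Delta}$ for $|t|\le P/4$.
- For each $r\le\Delta$, any two of the $P$ values of $F_r$ differ by at least $\eta$.

To obtain it, scale $\max\{0,\mathrm{dist}(t,P\mathbb Z)-P/4\}$ to mean 1, add independent uniform numbers from $[0,2^{-\Delta}]$ to its $P$ values, and rescale. The map $F_r\mapsto F_{r-1}$ has Euclidean norm at most 3. So for $t\not\equiv t'$, the linear form $F_r(t)-F_r(t')$ in $F_0$ has a coefficient of magnitude at least $3^{-\Delta}/\sqrt P$. Before rescaling, it lies in $[-2\eta,2\eta]$ with probability at most $4\sqrt P\,(0.6)^\Delta$. A union bound gives the third property.

Let $\mu_r=\min_tF_r(t)\le1$. For $2P\le r\le\Delta$ we have

$$c\,r^{-1/2}\exp(-CP^2/r)\le\mu_r\le2^{-\Delta}+C\exp(-cP^2/r).$$

The upper bound is Chernoff's bound, applied at $t=r$. For the lower bound, every $t$ has a $k$ with $|k-r|\le P$ and $F_0(t-k)\ge1$, and Stirling's formula bounds $\Pr(\xi_r=k)$ from below.

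The quantities $P^2/\Delta$, $\log\Phi$, $P^2/Z$ and $\gamma Z$ are of order $\Delta^{1/3}$ times $\varepsilon^2$, $\varepsilon^{3/2}$, $\varepsilon$ and $1$, respectively. Hence, for small enough $\varepsilon$ and all large $\Delta$,

$$\Phi\mu_{2Z}\le1,\qquad\Phi\exp(-\gamma Z)\le1,\qquad\Phi\mu_r\ge4\Delta\quad\text{for }\Delta/4\le r\le\Delta. \tag{7}$$

### 4.3 The hub scripts

Number the hub edges $r=1,\dots,\Delta$ in update order. Call edge $r$ *free* if $Z<r\le Q-Z$, a *sink* if $r>Q$, and *driven* otherwise. Define

$$(h_r,\ell_r)=\begin{cases}\big(\exp(-\gamma\min\{r,Z,Q-r\}),\ r\big)&0\le r\le Q,\\[2pt] \big(1,\ Q(\Delta-r)/(Q+1)\big)&Q<r\le\Delta,\end{cases}$$

$$E_r(t)=c_0-\ell_r+\Phi\big[h_r+(1-h_r)F_r(t)\big].$$

Choose $c_0$ so that the minimum of $E_r(t)$ over all free edges and all times is zero. Then $c_0\le Q$. Evaluating at $r=2Z$ and using Eq. 7 gives $c_0\ge2Z-2\ge Z$.

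The bracket is at least $\max\{h_r,\mu_r\}$. We use $c_0\ge\ell_r$ for $r\le Z$, and the last part of Eq. 7 for $r>Q-Z$, to obtain

$$E_r(t)\ge\tfrac34\Phi h_r\qquad\text{on driven edges and sinks.} \tag{8}$$

Since $E_0$ and $E_\Delta$ are the same constant, there is a hub script with belief $-E_r(t)$ on edge $r$. Its message increments are $\lambda^r(t)-\lambda^r(t-1)=E_{r-1}(t)-E_r(t)$. From $I=b+\lambda$ and Eq. 6,

$$\begin{aligned}I^r(t)-I^r(t-1)&=E_{r-1}(t)+E_r(t-1)-2E_r(t)\\&=\ell_r-\ell_{r-1}+\Phi\,(h_{r-1}-h_r)\big(1-F_{r-1}(t)\big).\end{aligned} \tag{9}$$

Listed over successive hub updates, its beliefs form a sequence of period $P\Delta$. We include the scripts given by all $P\Delta$ shifts of this sequence and call them *travelers*. A shift only rotates the roles of the edges and translates time, so it suffices to check one traveler.

We add one more hub script $x_0$, all of whose messages are affine with slope $1/(\Delta+1)$. Its inputs have slope $1$, and its outputs have slope $s=2\Delta/(\Delta+1)$ relative to $I_g$. Let $T=\lfloor c\Phi\rfloor$ for a small $c$, and place $x_0$ at depth in $[\Phi/200,\Phi/100]$. The ground supports it on every edge.

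Apply Prop. 7 to $x_0$ in each comb, with $\kappa=1$ and $a=\Phi/4$. The resulting ramps have depth in $[\Phi/4,\Phi/2]$. One of them has output slope $1-s=-Q/(Q+1)$ on the hub edge.

### 4.4 Checking support

A traveler is supported on each kind of edge.

- **Free edges.** By Eq. 9, $I-O_g$ is constant. Since $E_r\ge0$, the ground supports the traveler.
- **Sinks.** The input is affine with slope $-Q/(Q+1)$. By Eq. 8 the traveler lies below the ramp with this output slope, which therefore supports it.
- **Driven edges.** Since $F_{r-1}$ has mean 1, the sequence $J=I-O_g$ is periodic. Its second differences are at most $2\gamma h_r\Phi\cdot20/P=h/(10P^2)$, where $h=\Phi h_r/(400C_1)\ge\eta$. Sec. 4.1 provides a source of at least this strength with depth at most $\Phi h_r/400$. Eq. 8 and Prop. 5(b) apply.

It remains to support the seed waves and the quiet scripts at $v_1$, which include the ground. Fix a hub edge and a time $t$. Some traveler $x$ has this edge free and has depth $E(t)=0$ there. By the choice of $F_0$, we have $E(t')\ge\eta$ whenever $t'\not\equiv t\pmod P$.

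Write $I_x=O_g+\theta_0$. If a script $y$ at $v_1$ has input $I_g+J$ and depth $Y$ on this edge, then

$$I_y-O_x=\theta_0+J+2E,\qquad I_x-O_y=\theta_0+J+2Y.$$

So $x$ supports $y$ at time $t$ provided that

$$J(t)\le J(t')+2\min\{E(t'),Y(t')\}\quad\text{for all }t'.$$

This holds for quiet scripts, because $J$ is constant. It holds for seed waves, because $J$ is periodic and varies by at most $2\eta$, while $Y\ge\eta$.

All beliefs and message variations are $O(\Phi)$. For travelers this follows from $\lambda=I-b$ and the description of $I$ above. Thus Prop. 4 applies with $B=O(\Phi)$.

### 4.5 The gap

Fix $t\le T$ and an assignment. For each hub edge, consider its slack plus the deficit at the adjacent $v_1$. The label at $v_1$ is either a ramp, with deficit at least $\Phi/4$, or has depth at most $\Phi/400$. This gives the following bounds in Eq. 2.

- If the hub label is a traveler, each of its $Q+1$ sinks contributes at least $\Phi/4$. The loss is at least $\Delta\Phi/8$.
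- If the hub label is $x_0$, each hub edge contributes at least $\Phi/400$. The loss is at least $\Delta\Phi/400$.
- The assignment that uses $x_0$ and the ground everywhere else has loss at most $(\Delta+1)\Phi/100$.

The first two bounds give $D(t)-f^*\ge\Delta\Phi/400$. At the last hub update of every sweep some traveler has depth zero, so the decoded hub label is a traveler. The first and third bounds then give $f^*-f(\hat{\boldsymbol x}(t))\ge\Delta\Phi/10$. After rescaling, both differences are $\Omega(n)$. The number of labels per node is $O(P\Delta)=O(n^{5/3})$.

Finally we make the potentials rational. Every message is affine plus $P$-periodic, so it has $O(P)$ parameters, and the supporting script can be chosen as a function of $t\bmod P$. Fix these choices, and treat the parameters and $\theta$ as unknowns. The conclusion uses only these constraints:

- the inequalities and support equalities of Eq. 3, the initial conditions, and the conditions at frozen nodes;
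- the bounds on depth used in this subsection, including the zero depths and the equal beliefs of adjacent ground scripts;
- the bound $|\theta|\le C\Phi$.

These constraints are linear. They are also affine in $t$ on each residue class, so it suffices to impose them in the first and last periods. They form a feasible linear system of polynomial size whose coefficients have $O(\log\Phi)$ bits. Such a system has a rational solution of polynomial bit length. ∎

## 5 Trees of Bounded Degree

### 5.1 The upper bound

We prove Prop. 2. The quantity $\sum_i\max b_i+\sum_{ij}\max(-\sigma_{ij})$ is initially less than $n$ and never increases. Hence $0\le f^*\le D(t)\le n$. Let $m=\lfloor\log_2t/(12\Delta)\rfloor$. We may assume $m\ge1$.

Root the tree and work upward. Cut the edge above a node if the part still hanging from that node has at least $m$ nodes or touches at least two cut edges. Every resulting piece has at most $\Delta m$ nodes, depth less than $m$, and at most $\Delta$ incident cut edges. There are at most $n/m$ cuts of the first kind. Each cut of the second kind gives a branch point in the tree of pieces, whose leaves are of the first kind. So there are at most $2n/m$ cuts.

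Consider an update of $ij$ that lowers the bound by $\delta$. It lowers

$$d_i(x)+d_j(y)+\sigma_{ij}(x,y)=\max b_i+\max b_j-g(x,y)$$

by exactly $\delta$. If $y$ maximizes $g(x,\cdot)$, then after the update this sum equals $2d_i(x)$.

Fix $s\ge2$ and a piece $R$. We label $R$ backward in time, starting with a belief maximizer at its top node after sweep $s+m$. Let $W$ be the sum of the deficits and slacks within the labeled part, so that initially $W=0$.

Undoing an update with both ends labeled adds $\delta$ to $W$. When only one end $i$ is labeled, choose $y$ to maximize $g(x_i,\cdot)$, and assign it to the other end if that end is in $R$. The new value of $W$ is at most $2W+\delta$.

After $m$ sweeps have been undone, all of $R$ is labeled. We undo sweep $s$ as well. There are at most $\Delta m+\Delta(m+1)\le3\Delta m$ doublings in total. Thus $W\le8^{\Delta m}\delta_R$ throughout sweep $s$, where $\delta_R$ is the decrease caused in sweeps $s,\dots,s+m$ by edges touching $R$.

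Now consider a cut edge just after its update in sweep $s$. The function $\lambda_{ji}+b_i=\max_y[\theta_{ij}+\lambda_j^{-i}]$ varies by at most 1 over the labels of $i$, and likewise for $j$. Comparison with a maximizer of $g$ gives $\sigma_{ij}(x,y)\le3+d_i(x)+d_j(y)$. Eq. 2 then yields

$$D(s)-f^*\le\frac{6n}m+2(\Delta+1)\,8^{\Delta m}\big(D(s-1)-D(s+m)\big).$$

For some $s$ with $s+m\le t$, the last difference is $O(nm/t)$. Since $8^{\Delta m}\le t^{1/4}$, the second term is $O(n/\sqrt t)$. The claim follows because $D$ is nonincreasing. ∎

### 5.2 The matching lower bound

Fix $P=P_0$. In place of travelers we use a *pump*, which joins two copies of a ground that lie at different levels.

**Proposition 8** *Place a ground, lowered by $a$, at column $j$. Place the same ground, lowered by $a+\delta$ with $\delta>0$, at column $j+3$. One can add $O(1)$ scripts in the two columns between them so that the new scripts and the two given ones are supported on the three connecting spine edges. The new scripts have depth within $C\delta$ of $a$. They lack support only on tooth edges, where they are waves with input amplitude at most $C\delta$.*

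The proof is in App. C. To prove Prop. 3, consider active columns $-N,\dots,N$ between two frozen columns. Take a ground $\mathsf A$ with flow $\frac12$ and a ground $\mathsf B$ with flow $-\frac12$. Normalize them so that $b^{\mathsf A}-b^{\mathsf B}=j+\frac12$ on the edge $v_jv_{j+1}$. Both grounds are constant on the teeth, so a source of one can support waves of the other across a tooth edge.

Let $\Phi_j=(1+\rho)^{j-60}$ for a small constant $\rho$. Let $q\ge60$ be a multiple of 3, and let $N=q+L_0+60$. We carry out the four steps below, and also their mirror image with $\mathsf A$ and $\mathsf B$ exchanged.

1. **Track.** Put $\mathsf B$ on the columns $j\le60$. At columns $j=63,66,\dots,q+3$, put $\mathsf B$ lowered by $\Phi_j-1$. Join these copies by pumps. The pump following column $j$ has $\delta\le7\rho\Phi_j$, and it lies at least $(1-C\rho)\Phi_j$ below $\mathsf A$.

2. **Stations.** At column $-2$, place an $\mathsf A$-station of strength $\varepsilon\rho\Phi_{-2}$ just below $\mathsf A$. Its waves are quiet on the spine and have tooth input amplitude at most $3\varepsilon\rho\Phi_{-2}$. By Prop. 6, extend it to stations of strength $\varepsilon\rho\Phi_j$ at all columns $-2<j\le q+2$. Their depth is at most $C\varepsilon\rho\sum_{i\le j}\Phi_i\le\Phi_j/4$, for a small absolute $\varepsilon$.

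3. **Tooth sources.** For $2\le j\le q+2$, apply Prop. 6 back and forth a constant number of times. This gives an $\mathsf A$-source at $u_j$ of strength $C_2\rho\Phi_j$, where $C_2$ is an absolute constant large enough for the pumps. Now fix $\rho$ so small that this source has depth at most $\Phi_j/2$ and lies above any pump wave in its column. By Prop. 5(a), all pumps are supported. The source at $u_2$ has depth at most $\frac12$, while $\mathsf B$ lies at least $\frac32$ below $\mathsf A$ there. It therefore also supports the first station of the mirror construction.

4. **End of the track.** Relative to $\mathsf A$, the track at $v_q$ has output slope $1$ on its right edge, and the track at $v_{q+3}$ has input slope $-1$ on its right edge. Put ramps at $v_{q+1},v_{q+2},v_{q+3}$ with rightward output slopes $\frac12,\frac14,\frac18$. Each is supported by its predecessor and is quiet on its other edges. Prop. 7 with $\kappa=8$ then gives a ramp at $v_{q+4}$ with leftward output slope $-1$. For $T=\lfloor c\Phi_q\rfloor$, all these ramps fit between the levels of the track at columns $q$ and $q+3$. The last one supports the end of the track.

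All scripts are now supported, and each node has $O(1)$ of them. Apply Prop. 4 with $B=C\Phi_q$. Grounds and waves are of type $\mathsf A$ or $\mathsf B$, and ramps form a third type. No support across a spine edge pairs type $\mathsf A$ with type $\mathsf B$, so we give all such pairs slack at least $\Phi_q$.

The only label at $v_{-N}$ has type $\mathsf B$, and the only label at $v_N$ has type $\mathsf A$. Every assignment therefore contains either such a pair or a ramp, and each ramp has deficit at least $\Phi_q$. After rescaling, these columns contribute at least a constant to Eq. 2 in every sweep up to $T$.

Choose $q=O(\log t)$ so that $T\ge t$. Place $\Omega(n/\log t)$ such constructions along the comb, separated by frozen columns. Their contributions add. ∎

## 6 Related Work

Globerson and Jaakkola [4] prove that the MPLP bound is monotone and analyze its fixed points, but give no rate. Kolmogorov [5] and Werner [12] study the local consistency conditions reached by related methods. Tarlow et al. [9] remarked that they knew of no polynomial time guarantee for MPLP, even on binary submodular models.

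The closest general result is due to Voráček and Werner [11]. They prove that max-sum diffusion and max-marginal averaging converge to a fixed point, and that the updates fall below $\varepsilon$ within $O(1/\varepsilon)$ iterations. The equalization step in [4] is an average of max-marginals between two stars. The constant in [11] depends on the instance, through an energy with exponentially growing weights. Our results concern the optimality gap uniformly over instances. We know of no published superpolynomial lower bound for reaching a constant error per node with EMPLP, and of no published tight rate for its gap on trees.

Other methods avoid these obstacles. Meshi et al. [6] obtain polynomial rates for coordinate minimization of the smoothed dual, and the tree block updates of Sontag and Jaakkola [7] solve a tree in one step. For smooth quadratics, Sun and Ye [8] show that a cyclic order can be slower than a random one by a polynomial factor.

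Several of our tools have precedents. Prescribing a trajectory and then fitting an objective to it is the approach of performance estimation [10]. The input and output variables resemble the wave variables of [1]. Prop. 5 is a max-plus expansion in the spirit of [2], and the partition in Sec. 5.1 is of the kind used by Frederickson [3].

## 7 Conclusion

EMPLP can fail to approximate the MAP value for a stretched exponential time on trees that max-product solves in a constant number of sweeps. At any fixed maximum degree of at least three, its worst-case error per node on trees is $\Theta(1/\log t)$. Thus no rate polynomial in $1/t$ holds uniformly over models, even when the relaxation is tight and the degree, label count and potentials are bounded.

The lower bounds are worst-case statements with very large constants. Their potentials depend on the edge order, and we have not shown that the runs survive rounding errors. They do not cover random orders or the node-based algorithm. It also remains open whether the exponent $1/3$ in Prop. 1 can be raised to $1$, the limit allowed by Prop. 2.

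## A Proof of Proposition 5

Fix a time $t_0$. By the support rule, it suffices to find a wave in the source for which $\mathrm{Re}(\hat Oz^t)-J(t)$ is maximized at $t_0$.

(a) The circle $\{1.01h\zeta-\hat J:|\zeta|=1\}$ surrounds the origin and stays at least $0.01h$ away from it. It therefore contains a positive multiple of $z^{-t_0}$. Rounding $\zeta$ to an $M$-th root of unity moves this point by at most $1.01h\pi/M\le0.01h\sin(\pi/P)$. Its argument changes by at most $\pi/P$, so $t_0$ remains a maximizer over the integers.

(b) We may assume that $P_0$ is large. By periodicity, the first differences of $J$ are at most $h/(10P)$, and $J$ varies by at most $h/10$. Let $\omega=2\pi/P$ and

$$G(t)=1.01h\cos(\omega(t-t_0)+\psi)-J(t).$$

Some $|\psi|\le0.1$ gives $G(t_0-1)=G(t_0+1)$. Whenever $|\psi|\le0.2$ and $|\omega(t-t_0)|\le1$, the second difference of $G$ is at most $-12h/P^2$. Hence $G(t_0)$ exceeds both of its neighbors by at least $6h/P^2$.

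Rounding $\psi$ to an available phase changes the first differences by at most $20h/(PM)$. By concavity, $t_0$ still maximizes $G$ on the range $|\omega(t-t_0)|\le1$. On the rest of the period, the cosine term is lower by at least $h(\cos0.2-\cos0.8)>h/10$. ∎

## B Proof of Proposition 7

Consider walks that enter $v_j$ by its left edge, avoid the leaves, and do not use that edge again except possibly as their last step. Give a walk the product of the coefficients of Eq. 5 along it. The factor is $\frac12$ for changing edges at a spine node, $-\frac12$ for reversing there, and $-\frac13$ for reversing at a node $u_i$.

Let $\Omega$ be a set of such walks with the same length and the same last directed edge. We claim that one can build a script whose relative output slope on that edge is $s$ times the total weight of $\Omega$. For length one, use the given script. Otherwise, group the walks by their previous directed edge and apply induction to each group. Add a ramp below all earlier ones that has the resulting input slopes and is quiet on the unused edges. The support rule and Eq. 5 prove the claim. For walks of bounded length there are $O(1)$ ramps with bounded slopes, so they fit in a band of width $CT$.

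It remains to find walks that leave by the left edge of $v_j$ and have total weight $-\kappa$. The spine walks with $2m$ steps between entering and leaving correspond to Dyck paths. Their number is the Catalan number $\mathrm{Cat}_m=\Theta(4^mm^{-3/2})$. A path with $p$ peaks has $2p-1$ reversals, so its weight is $-2^{-(2m+1)}$. By the symmetry of the Narayana numbers, at least half of the paths have at least $m$ reversals.

Replace two reversals by detours $v_iu_iv_i$. Each detour changes a factor $-\frac12$ into $-\frac1{12}$. This produces at least $\frac12\mathrm{Cat}_m\binom m2$ distinct walks of equal length, each of weight $-2^{-(2m+1)}/36$. For a large absolute constant $m$, their number exceeds $288\cdot2^{2m+1}$. Choose exactly $36\kappa\cdot2^{2m+1}$ of them, and set $L_0=m+1$. ∎

## C Proof of Proposition 8

Let $\beta_e$ be the amplitude of a wave's belief on $e$, so that $\hat I_e=\beta_e+\alpha_e$. If $e'$ immediately follows $e$ in the cyclic update order at a node, then

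$$\beta_{e'}=\nu\beta_e+(1-z^{-1})\alpha_{e'},\qquad\nu\in\{1,z^{-1}\}. \tag{10}$$

We first construct one wave, or two adjacent waves that support each other. Their input amplitudes on the two outer spine edges will be zero, and their belief amplitudes on those edges will satisfy $|\beta_{\rm left}|>|\beta_{\rm right}|$.

Suppose that, at $v_{j+1}$ or $v_{j+2}$, the right edge immediately follows the left edge. Take a wave there whose only nonzero input amplitude is on the tooth. Then $\beta_{\rm left}=\hat O_{\rm left}/2\ne0$, and Eq. 10 gives $|\beta_{\rm right}|=|\beta_{\rm left}|/|2-z^{-1}|<|\beta_{\rm left}|$. Fill the other column by extending the adjacent lowered ground.

Otherwise, the left edge immediately follows the right edge at both nodes.

- At $v_{j+2}$, take $\alpha_{\rm right}=0$ and $\alpha_{\rm left}=1$, and choose the tooth amplitude so that $\beta_{\rm right}=0$. Then $\beta_{\rm left}=1-z^{-1}$.
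- At $v_{j+1}$, take $\alpha_{\rm right}=-1$ and $\alpha_{\rm left}=-\nu(1-z^{-1})/(2-z^{-1})$, and choose the tooth amplitude so that $\beta_{\rm right}=1-z^{-1}$. Eq. 10 gives $\beta_{\rm left}=-\alpha_{\rm left}\ne0$.

Both outer input amplitudes vanish. At equal mean depth, the two waves have equal beliefs and a constant message sum on their common edge, so they support each other.

In either case, scale the amplitudes so that $|\beta_{\rm left}|-|\beta_{\rm right}|=\delta$ on the outer edges, and use mean depth $a+|\beta_{\rm left}|$. The depth is then at least $a$ on the left edge and at least $a+\delta$ on the right edge. The two lowered grounds therefore support the construction.

Include $2P$ copies with rotated phases, so that at every time each of these two bounds is attained by some copy. By the support rule, these copies support the lowered grounds. Since $P=P_0$ and there are finitely many local orders, all amplitudes are at most $C\delta$. ∎

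## References

[1] A. Fettweis. Wave digital filters: theory and practice. *Proceedings of the IEEE*, 1986.

[2] W. H. Fleming and W. M. McEneaney. A max-plus-based algorithm for a Hamilton–Jacobi–Bellman equation of nonlinear filtering. *SIAM J. Control and Optimization*, 2000.

[3] G. N. Frederickson. Ambivalent data structures for dynamic 2-edge-connectivity and k smallest spanning trees. *SIAM J. Computing*, 1997.

[4] A. Globerson and T. Jaakkola. Fixing max-product: convergent message passing algorithms for MAP LP-relaxations. In *NIPS*, 2007.

[5] V. Kolmogorov. Convergent tree-reweighted message passing for energy minimization. *IEEE Trans. on PAMI*, 2006.

[6] O. Meshi, T. Jaakkola, and A. Globerson. Convergence rate analysis of MAP coordinate minimization algorithms. In *NIPS*, 2012.

[7] D. Sontag and T. Jaakkola. Tree block coordinate descent for MAP in graphical models. In *AISTATS*, 2009.

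[8] R. Sun and Y. Ye. Worst-case complexity of cyclic coordinate descent: $O(n^2)$ gap with randomized version. *Mathematical Programming*, 2021.

[9] D. Tarlow, I. E. Givoni, R. S. Zemel, and B. J. Frey. Interpreting graph cuts as a max-product algorithm. arXiv:1105.1178, 2011.

[10] A. B. Taylor, J. M. Hendrickx, and F. Glineur. Smooth strongly convex interpolation and exact worst-case performance of first-order methods. *Mathematical Programming*, 2017.

[11] V. Voráček and T. Werner. Convergence of some convex message passing algorithms to a fixed point. In *ICML*, 2024.

[12] T. Werner. A linear programming approach to max-sum problem: a review. *IEEE Trans. on PAMI*, 2007.
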